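# TIME-AVERAGE CONTROL OF MARTINGALE PROBLEMS: THE LINEAR PROGRAM BY SPLITTING MEASURES

Claude

*Autonomous unpublished manuscript*

We give a short proof of Stockbridge's theorem that the least long-run average cost of a controlled martingale problem equals the value of a linear program and, when finite, is attained by a stationary relaxed solution. As in the original, the spaces are locally compact, the generator satisfies the positive maximum principle on a dense algebra, and the cost has compact sublevel sets. The existence of stationary solutions, which the original quotes, is proved in full. The main step splits a measure into finitely many pieces, one at a time, using a convexity inequality in one real variable.

*Key words and phrases.* Average cost, martingale problems, linear programming, Echeverría's theorem.

## 1. Introduction

Stockbridge (1990b) showed that minimizing a long-run average cost over the solutions of a controlled martingale problem for $A$ is equivalent to minimizing $\int c\,d\mu$ over the probability measures with $\int Af\,d\mu=0$ for all test functions $f$. For finite models this goes back to Manne (1960). The difficult step is to realize each such $\mu$ by a stationary process. It is due to Echeverría (1982) without control and to Stockbridge (1990a) with control. Bhatt and Karandikar (1993) treated Polish state spaces, and Bhatt and Borkar (1996) and Kurtz and Stockbridge (1998, 2001) obtained the control in feedback form. Later work, such as Kurtz and Stockbridge (2017) and Srinivasan, Turkay and Honnappa (2026), quotes these existence results.

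The shortest proofs known to us follow Ethier and Kurtz (1986), Chapter 4, Theorem 9.17. They construct a transition function that inverts $I-\varepsilon A$ exactly. This requires a convexity inequality for arbitrarily many test functions at once, polynomial approximation of convex functions of several variables, and a functional over a product space that must be extended, represented by a measure and disintegrated. A tightness criterion in path space then supplies a limit process.

We invert $I-\varepsilon A$ only up to averaging over a finite partition. The cells can be handled one at a time, because removing one leaves a problem of the same form. Thus only the scalar function $t^+$ has to be approximated, and the transition function is a finite list of measures. The limit is taken in finite-dimensional distributions, by a second-moment estimate that comes from stationarity, so no Skorohod topology is needed. Since the control is a function of the present state, the predictable projection of Stockbridge (1990b) is not needed either.

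The theorems are known, and several ingredients are borrowed. Approximation by jump processes built from $I-\varepsilon A$, and the use of the maximum principle through convex functions, come from Echeverría and from Ethier and Kurtz. Passing to the limit in a discontinuous feedback generator by means of a fixed marginal is as in Bhatt and Borkar and in Kurtz and Stockbridge. The occupation measure argument is Stockbridge's. Lemma 4.1 is a version of the familiar $L^1$-dissipativity estimate [see Eberle (1999)], and comparing measures through their finite decompositions is an idea from Choquet theory [Loomis (1962), Cartier, Fell and Meyer (1964)]. What we believe to be new is the construction by repeated scalar splitting in Lemma 4.2 and Proposition 4.3.

Section 2 describes the model. Section 3 states the existence theorem and derives the linear programming theorem from it. Section 4 proves the existence theorem, and Section 5 treats other initial distributions. The standard theorems we use are stated in the Appendix.

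## 2. Formulation of the model

We write $\|\cdot\|$ for the supremum norm, $m(f)$ for $\int f\,dm$, $\chi_B$ for the indicator of $B$, and $\mathscr P(S)$ for the Borel probability measures on $S$.

*Dynamics.* Let $E$ be a compact metric space and $U$ a locally compact separable metric space. Let $A$ be a linear map from $\mathscr D\subset C(E)$ to the bounded continuous functions on $E\times U$, such that:

(i) $\mathscr D$ is a dense subalgebra of $C(E)$, $1\in\mathscr D$ and $A1=0$.

(ii) If $f\in\mathscr D$ attains its maximum at $x$, then $Af(x,u)\le0$ for all $u$.

**2.1 Definition.** An $E\times\mathscr P(U)$-valued process $(X,\Lambda)$ is a (relaxed) *solution* if, for some filtration, it is progressive and

$$f(X(t))-\int_0^t\!\int_U Af(X(s),u)\,\Lambda_s(du)\,ds$$

is a martingale for every $f\in\mathscr D$. Ordinary controls are the case $\Lambda_s=\delta_{u(s)}$.

*Decision criterion.* Given $c:E\times U\to(-\infty,\infty]$, put

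$$Z_t=\frac1t\int_0^t\!\int_U c(X(s),u)\,\Lambda_s(du)\,ds,\qquad C(X,\Lambda)=\limsup_{t\to\infty}\mathbb E[Z_t].$$

The aim is to minimize $C$ over all solutions.

*Compactness assumptions.* We assume:

(iii) The set $\{c\le M\}$ is compact for every real $M$.

In particular, $c$ is lower semicontinuous and bounded below. Stockbridge (1990b) assumes these two properties and, for noncompact $U$, that $1/\psi(u)\le a+bc(x,u)$ with $a,b>0$ and a strictly positive continuous $\psi$ vanishing at infinity. These assumptions imply (iii). That paper also reduces to compact $E$ with $A1=0$ by adjoining a point. We carry out the reduction in Corollary 3.3.

## 3. Linear programming formulation

Let $\Gamma$ be the set of $\mu\in\mathscr P(E\times U)$ with $\mu(Af)=0$ for all $f\in\mathscr D$. The value of the linear program is

$$\alpha=\inf_{\mu\in\Gamma}\mu(c).\tag{3.1}$$

**3.1 Theorem.** *Assume* (i) *and* (ii). *Let $\mu\in\Gamma$, and write $\mu(dx\times du)=\pi(dx)\eta(x,du)$, where $\pi$ is the state marginal. There is a stationary process $X$ with marginal $\pi$ such that $X$ and $\Lambda_t=\eta(X(t),\cdot)$ form a solution for the completed filtration of $X$. In particular,*

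$$\mathbb E[\chi_B(X(t))\Lambda_t(B')]=\mu(B\times B')$$

*for all Borel sets $B\subset E$ and $B'\subset U$.*

The proof is in Section 4. The main theorem follows from it by compactness. It contains Theorems 3.2 and 3.3 of Stockbridge (1990b), together with the equivalence of the two minimization problems.

**3.2 Theorem.** *Assume* (i)–(iii).

(a) *Every solution satisfies $\liminf_{t\to\infty}\mathbb E[Z_t]\ge\alpha$.*

(b) *The infimum* (3.1) *is attained. The stationary feedback solution associated with any minimizer has cost $\alpha$, and so is optimal among all solutions.*

**Proof.** Suppose that $\mu_k\in\mathscr P(E\times U)$ satisfy

$$\mu_k(c)\to\beta<\infty,\qquad \mu_k(Af)\to0\quad\text{for all }f\in\mathscr D.\tag{3.2}$$

By (iii) and Markov's inequality the sequence is tight. By Theorem A.2 it has a limit point $\mu\in\Gamma$ with $\mu(c)\le\beta$.

Given a solution, define $\mu_t(g)=t^{-1}\mathbb E\int_0^t\int_U g(X(s),u)\Lambda_s(du)\,ds$. Then $\mu_t(c)=\mathbb E[Z_t]$, and the martingale property gives $|\mu_t(Af)|\le2\|f\|/t$. If $\beta=\liminf\mathbb E[Z_t]$ is finite, then (3.2) holds along a sequence of times, so $\alpha\le\beta$. This proves (a).

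If $\alpha<\infty$, a minimizing sequence satisfies (3.2) and yields a minimizer. If $\alpha=\infty$, we only need $\Gamma\neq\varnothing$. Fix $u$. By (ii), $Af(\cdot,u)\ge0$ at a minimum point of $f$. Hence the zero functional on $\{Af(\cdot,u):f\in\mathscr D\}$ is dominated by $g\mapsto\max g$. A dominated extension to $C(E)$ is a probability measure $\rho$, and $\rho\times\delta_u\in\Gamma$.

Finally, the solution that Theorem 3.1 associates with a minimizer has $\mathbb E[Z_t]=\alpha$ for every $t>0$. $\square$

We now remove the compactness of $E$. Let $E^\Delta=E\cup\{\Delta\}$ be the one-point compactification, and $\hat C(E)$ the continuous functions vanishing at $\Delta$.

**3.3 Corollary.** *Let $E$ be a locally compact separable metric space. In place of* (i) *and* (ii), *assume that:*

- *$\mathscr D$ is a dense subalgebra of $\hat C(E)$;*
- *$Af(x,u)\to0$ as $x\to\Delta$, uniformly for $u$ in compact sets;*
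- *$Af(x,u)\le0$ whenever $f(x)=\sup f>0$.*

*Then Theorem 3.1 holds. Under* (iii), *Theorem 3.2*(a) *holds, and so does Theorem 3.2*(b) *if $\alpha<\infty$.*

If $\alpha=\infty$, part (a) says that every solution has infinite cost, so any solution is optimal. The growth conditions of Stockbridge (1990b) again give (iii). Here we read "$c\to\infty$ as $x\to\Delta$" as its compactification requires: setting $c(\Delta,u)=\infty$ preserves lower semicontinuity.

**Proof.** On $\mathscr D+\mathbb R1\subset C(E^\Delta)$, define $A^\Delta(f+a)$ to be $Af$ on $E\times U$ and $0$ on $\{\Delta\}\times U$. These functions are bounded and continuous, and (i) holds.

For (ii), the only case not covered by the hypothesis is $f\in\mathscr D$ with $f(x)=\sup f=0$ at some $x\in E$. Given a neighborhood $V$ of $x$, density provides $g\in\mathscr D$ with $g(x)>0$ and $g<g(x)$ off $V$. For $\delta>0$, the function $f+\delta g$ has a positive maximum at a point of $V$, so $\inf_V Af(\cdot,u)\le\delta\|Ag\|$. Letting $\delta\to0$ and shrinking $V$ gives $Af(x,u)\le0$.

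Apply Theorem 3.1 on $E^\Delta$. Since $\pi(E)=1$, we have $X(t)\in E$ almost surely for each $t$. Replacing the value $\Delta$ by a fixed point of $E$ gives a progressive $E$-valued modification, which is still a solution by Fubini's theorem. Apart from Theorem 3.1, the proof of Theorem 3.2 used the compactness of $E$ only for part (b) with $\alpha=\infty$. $\square$

**3.4 Remark.** Stockbridge (1990b) states the algebra hypothesis in Theorem 3.1 of that paper, on which the later results rest. It cannot be dropped from the linear programming theorem. Let $E$ be a circle, $U$ a single point, $p\ne q$, and $Af=f''$ on the dense space $\{f\in C^2:f''(p)+f''(q)=0\}$. With $c=\operatorname{dist}(\cdot,\{p,q\})$ we have $\alpha=0$, and a stationary solution of cost $0$ would live on $\{p,q\}$. Take $f(p)=f(q)=0$ and $f''(p)=-f''(q)=1$. Then $\int_0^tf''(X(s))\,ds$ is a Lipschitz martingale, hence zero, although $|f''(X(s))|=1$.

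## 4. Control depending on the present state

In this section we prove Theorem 3.1. Put

$$Lf(x)=\int_U Af(x,u)\,\eta(x,du).$$

The function $Lf$ is bounded and Borel, $L1=0$, and $\pi(Lf)=0$. By (ii), $Lf(x)\ge0$ whenever $f$ attains its minimum at $x$.

Fix $\varepsilon>0$. Call a pair $(m,\nu)$ of finite nonnegative measures on $E$ an *$\varepsilon$-pair* if

$$m(f)=\nu(f-\varepsilon Lf)\qquad\text{for all }f\in\mathscr D.\tag{4.1}$$

Taking $f=1$ shows that $m$ and $\nu$ have the same mass. Since $\pi(Lf)=0$, the pair $(\pi,\pi)$ is an $\varepsilon$-pair.

**4.1 Lemma.** *If $(m,\nu)$ is an $\varepsilon$-pair, then $m(f^+)\le\nu\big((f-\varepsilon Lf)^+\big)$ for all $f\in\mathscr D$.*

**Proof.** Let $R>\|f\|+\varepsilon\|Lf\|$, and let $\varphi$ be a polynomial that is convex on $[-R,R]$. For fixed $x$, the function $\varphi(f)-\varphi'(f(x))f$ belongs to $\mathscr D$ and attains its minimum at $x$. Hence $L(\varphi(f))\ge\varphi'(f)Lf$ everywhere. By (4.1) and convexity,

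$$m(\varphi(f))=\nu\big(\varphi(f)-\varepsilon L(\varphi(f))\big)\le\nu\big(\varphi(f)-\varepsilon\varphi'(f)Lf\big)\le\nu\big(\varphi(f-\varepsilon Lf)\big).$$

Such polynomials approximate $t^+$ uniformly on $[-R,R]$. Indeed, let $\rho_k$ be the probability density on $[-R,R]$ proportional to $(R^2-s^2)^k$, and put $\varphi_k(t)=\int_{-R}^t(t-s)\rho_k(s)\,ds$. Then $\varphi_k''=\rho_k\ge0$ and $|\varphi_k(t)-t^+|\le\int|s|\rho_k(s)\,ds\to0$. $\square$

**4.2 Lemma (splitting).** *Let $(m,\nu)$ be an $\varepsilon$-pair and let $m=m_1+\dots+m_k$ with $m_i\ge0$. Then $\nu=\nu_1+\dots+\nu_k$, where each $(m_i,\nu_i)$ is an $\varepsilon$-pair.*

**Proof.** By Lemma 4.1,

$$m_1(f)\le m(f^+)\le\nu\big((f-\varepsilon Lf)^+\big).$$

Applied to $\pm f$, this shows that $\ell(f-\varepsilon Lf)=m_1(f)$ is a well-defined linear functional on a subspace of $L^1(\nu)$. By Theorem A.1 it extends to $L^1(\nu)$ with $\ell(g)\le\nu(g^+)$. Then $|\ell(g)|\le\nu(|g|)$ and $0\le\ell(\chi_B)\le\nu(B)$, so $\ell(g)=\nu(hg)$ for some $h$ with $0\le h\le1$.

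Thus $(m_1,h\nu)$ is an $\varepsilon$-pair. By subtraction, so is $(m-m_1,(1-h)\nu)$. Induction on $k$ completes the proof. $\square$

**4.3 Proposition.** *For every finite Borel partition $B_1,\dots,B_k$ of $E$ there is a transition function $Q$ such that $\pi Q=\pi$ and, on each cell with $\pi(B_i)>0$,*

$$Q(f-\varepsilon Lf)=\frac{\pi(f\chi_{B_i})}{\pi(B_i)}\qquad\text{for all }f\in\mathscr D.\tag{4.2}$$

**Proof.** Split the pair $(\pi,\pi)$ with $m_i=\chi_{B_i}\pi$. Then $\nu_i$ has mass $\pi(B_i)$. For $x\in B_i$ set $Q(x,\cdot)=\nu_i/\pi(B_i)$, or $Q(x,\cdot)=\pi$ if the cell is null. Then $\pi Q=\sum_i\nu_i=\pi$, and (4.2) is (4.1) for $(m_i,\nu_i)$. $\square$

**Proof of Theorem 3.1.** For a process $Y$ and $s\le t$, write

$$M^f_{s,t}(Y)=f(Y(t))-f(Y(s))-\int_s^tLf(Y(r))\,dr.$$

Since $C(E)\times L^1(\pi)$ is separable, we can choose $f_1,f_2,\ldots\in\mathscr D$ so that the pairs $(f_j,Lf_j)$ are dense in the graph of $L$ in that space.

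*Step 1: approximate solutions.* Let $Q_n$ be given by Proposition 4.3 with $\varepsilon=1/n$ and a partition on whose cells $f_1,\dots,f_n$ oscillate by at most $n^{-2}$. Let $X_n$ start with law $\pi$ and jump according to $Q_n$ at the times of a Poisson process of rate $n$. It is a stationary Markov process with bounded generator $n(Q_n-I)$.

For $f=f_j$ with $j\le n$, put $g=f-Lf/n$. By (4.2),

$$|n(Q_ng-g)-Lf|=n|Q_ng-f|\le1/n\qquad\pi\text{-a.e.}$$

The process $g(X_n(t))-\int_0^tn(Q_ng-g)(X_n(r))\,dr$ is a martingale. Therefore, for any bounded $H$ determined by $X_n$ up to time $s$,

$$\big|\mathbb E[H\,M^f_{s,t}(X_n)]\big|\le\|H\|\,\frac{2\|Lf\|+t-s}{n}.\tag{4.3}$$

*Step 2: a second-moment bound.* By stationarity, and by (4.3) with $H=f(X_n(s))$,

$$\begin{aligned}\mathbb E\big[(f(X_n(t))-f(X_n(s)))^2\big]&=2\,\mathbb E\big[f(X_n(s))\big(f(X_n(s))-f(X_n(t))\big)\big]\\&\le2\|f\|\,\|Lf\|\,(t-s)+O(1/n).\end{aligned}$$

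Choose $a_j>0$ with $\sum_ja_j(\|f_j\|^2+2\|f_j\|\,\|Lf_j\|)\le1$, and set

$$d(x,y)^2=\sum_ja_j\,(f_j(x)-f_j(y))^2.$$

The $f_j$ separate points, so $d$ is a continuous metric on the compact space $E$. It therefore induces the topology and is complete. Summing over $j$, with the $j$th term dominated by $4a_j\|f_j\|^2$, gives

$$\limsup_{n\to\infty}\mathbb E\big[d(X_n(s),X_n(t))^2\big]\le|t-s|.\tag{4.4}$$

*Step 3: the limit process.* Let $\mathbb D$ be the nonnegative dyadic rationals. The space $E^{\mathbb D}$ is compact and metrizable. Pass to a subsequence along which $(X_n(t))_{t\in\mathbb D}$ converges in law to some $(X(t))_{t\in\mathbb D}$. Then $\mathbb E[d(X(s),X(t))^2]\le|t-s|$ on $\mathbb D$.

For $t\ge0$ let $t_k=2^{-k}\lfloor2^kt\rfloor$. Since $\sum_k\mathbb E[d(X(t_k),X(t_{k+1}))]<\infty$, the sequence $X(t_k)$ converges almost surely. Define $X(t)$ to be its limit where the limit exists, and a fixed point of $E$ elsewhere. This leaves $X$ unchanged on $\mathbb D$. Each process $t\mapsto X(t_k)$ is adapted and right continuous, so $X$ is progressive for its own filtration.

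Consider the expectation of a Lipschitz function of the values at finitely many times, and replace each time $t$ by $t_k$. For $X_n$, by (4.4), the limit superior in $n$ of the resulting error is $O(2^{-k/2})$. For $X$, the error tends to $0$ as $k\to\infty$. Hence all finite-dimensional distributions of $X_n$ converge to those of $X$. In particular, $X$ is stationary with marginal $\pi$.

*Step 4: the martingale property.* Let $H(Y)=\prod_{i=1}^ph_i(Y(s_i))$ with $h_i\in C(E)$ and $s_i\le s$. For every $r$ and every continuous $g$,

$$\mathbb E[H(X_n)\,g(X_n(r))]\to\mathbb E[H(X)\,g(X(r))].$$

Both sides are linear in $g$ and bounded by $\|H\|\,\pi(|g|)$. Since $C(E)$ is dense in $L^1(\pi)$, the convergence also holds for $g=Lf$. Integrating in $r$ and using (4.3), we obtain

$$\mathbb E[H(X)\,M^f_{s,t}(X)]=0$$

for every $f=f_j$. The left side is linear in $f$ and bounded by $\|H\|\big(2\|f\|+(t-s)\pi(|Lf|)\big)$, so it vanishes for all $f\in\mathscr D$. By the monotone class theorem, $M^f_{0,t}(X)$ is a martingale for the completed filtration of $X$. This is Definition 2.1 with $\Lambda_t=\eta(X(t),\cdot)$. $\square$

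## 5. Initial conditions

The lower bound in Theorem 3.2(a) also gives Proposition 5.1 and Corollary 5.2 of Stockbridge (1990b).

**5.1 Proposition.** *Assume the hypotheses of Theorem 3.2, or those of Corollary 3.3 with* (iii), *and let $\alpha<\infty$. Let $(X,\Lambda)$ be the optimal stationary solution constructed above, with underlying probability $P$ and state marginal $\pi$.*

(a) *If $\nu\in\mathscr P(E)$ has a bounded density $w$ with respect to $\pi$, then under $w(X(0))\,dP$ the pair $(X,\Lambda)$ is a solution with initial distribution $\nu$, and its expected average cost converges to $\alpha$.*

(b) *$Z_t\to\alpha$ almost surely.*

**Proof.** Let $H\ge0$ be bounded and determined by $X$ up to a time $T$. If $\mathbb E[H]=1$, then $(X(T+\cdot),\Lambda_{T+\cdot})$ is a solution under $H\,dP$, and the expected cost accrued before $T$ is finite. By Theorem 3.2(a) and scaling, every such $H$ satisfies

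$$\liminf_{t\to\infty}\mathbb E[HZ_t]\ge\alpha\,\mathbb E[H].$$

The same inequality applies to $\|H\|-H$. Since $\mathbb E[Z_t]=\alpha$, we conclude that $\mathbb E[HZ_t]\to\alpha\,\mathbb E[H]$. Taking $T=0$ and $H=w(X(0))$ proves (a).

By Theorem A.3, $Z_t$ converges almost surely and in $L^1$ to a variable $Z$ determined by $X$. Thus $\mathbb E[H(Z-\alpha)]=0$ for every $H$ as above, and the monotone class theorem gives $Z=\alpha$ almost surely. $\square$

## APPENDIX

Besides basic measure theory and the elementary properties of Markov jump processes with bounded rates, the proofs use the following theorems. The third is used only in Proposition 5.1(b).

**A.1 Theorem (Hahn–Banach).** *Let $p$ be a sublinear functional on a real vector space. A linear functional on a subspace, dominated there by $p$, has a linear extension dominated by $p$ on the whole space.*

**A.2 Theorem (Prohorov; portmanteau).** *A tight sequence of probability measures on a separable metric space has a weakly convergent subsequence. If $\mu_k\Rightarrow\mu$, and $c$ is lower semicontinuous and bounded below, then $\mu(c)\le\liminf_k\mu_k(c)$.*

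**A.3 Theorem (ergodic theorem).** *If $Y$ is a real measurable stationary process with $\mathbb E|Y(0)|<\infty$, then $t^{-1}\int_0^tY(s)\,ds$ converges almost surely and in $L^1$.*
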